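# Away from Degenerate Saddle Points, the Riemannian Fletcher–Reeves Method for Doubly Stochastic Inverse Eigenvalue Problems Converges for Every Armijo Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Bai, Zhao, and Ching gave a Riemannian Fletcher–Reeves method for the doubly stochastic inverse eigenvalue problem and proved that a subsequence of its gradients tends to zero. We study the same method, without restarts or safeguards. For all admissible line-search parameters, the whole sequence of iterates converges to one stationary point, provided that each stationary accumulation point is a local minimizer or a Morse–Bott point. This proviso holds whenever the residual tends to zero, however singular the solution set is. The convergence is linear if the limit is a Morse–Bott minimizer and the quadratic term of the line search is below an explicit threshold. Every solution with a positive matrix is such a minimizer. Without any proviso, the cost values and the smallest gradient norms converge at a polynomial rate. The convergence theorems also cover prescribed entries.

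**Key words.** inverse eigenvalue problem, doubly stochastic matrix, Fletcher–Reeves method, Armijo backtracking, convergence of iterates, linear convergence

**AMS subject classifications.** 65F18, 65K05, 90C26, 14P10

## 1. Introduction

A square matrix is doubly stochastic when its entries are nonnegative and all its row and column sums equal one. We study a numerical method for the doubly stochastic inverse eigenvalue problem.

**DSIEP.** *For a list $\lambda_1,\dots,\lambda_n$ closed under complex conjugation, construct a doubly stochastic matrix of order $n$ having this list as its spectrum.*

Yao, Bai, Zhao, and Ching [20] wrote the DSIEP as the minimization of a least squares cost $h$ on a product manifold. They applied a Riemannian form of the modified Fletcher–Reeves method of Zhang, Zhou, and Li [21]. Their main theorem [20, Theorem 4.5] is
$$\liminf_{k\to\infty}\|\operatorname{grad}h(x_k)\|=0. \tag{1.1}$$
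This is the usual conclusion for Fletcher–Reeves methods [3, 16, 21]. It gives no rate, and it does not say that the computed matrices converge, even when the residual tends to zero.

Stronger conclusions are known for other algorithms. For positive doubly stochastic matrices, the Newton-CG methods of Wang, Zhao, and Bai [19] converge quadratically under a surjectivity assumption. Alternating projections were studied in [15]. For analytic or semialgebraic costs, convergence of bounded iterates is known under angle-type descent conditions [1] and for the momentum method [8]. Linear rates or complexity bounds are known for a modified Polak–Ribière–Polyak method [9] and for safeguarded or regularized conjugate directions [10, 12]. These arguments do not cover unrestarted Fletcher–Reeves directions, which can stay almost orthogonal to the gradient for many steps (see Powell [14] and Remark 5.3). The nonasymptotic Fletcher–Reeves bound in [5] assumes strong convexity and exact line searches.

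In this paper we leave the algorithm of [20] unchanged. Its line search has an Armijo constant $\delta_1\in(0,1)$, a quadratic coefficient $\delta_2>0$, and a backtracking factor $\rho\in(0,1)$. We prove the following.

- For all parameter values, the iterates have finite length and converge, provided that no accumulation point is a *degenerate saddle point*. By this we mean a stationary point that is neither a local minimizer nor a Morse–Bott point (Theorem 4.7(b)).
- Suppose that the limit is a Morse–Bott minimizer whose Hessian has smallest positive eigenvalue $\mu$, and that $\delta_2<\mu(1-\rho)/(2\rho)$. Then the convergence is linear (Theorem 5.1). For the values $\rho=0.5$ and $\delta_2=10^{-8}$ used in [20], the condition is $\mu>2\cdot10^{-8}$.
- For every run, (1.1) holds with a polynomial rate (Theorem 4.7(a)).

The first two results allow arbitrarily small $\delta_1$, because their proofs use the backtracking rule itself. When the directions are poor, the iterates almost follow a level set of $h$. They then almost conserve an analogue of Joachimsthal's classical integral for geodesics and billiards on quadrics (see [18]). As a consequence, backtracking along a fixed geometric grid selects steps that restrain the growth of the directions. To treat singular minimizers, we combine this with a summation by parts of virial type. The test vectors are built from Shvartsman's selection theorem [17]; they are related in spirit to the Lipschitz vector fields of stratification theory [13].

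We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\odot$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $t_+=\max\{t,0\}$. The total variation of a function or a finite sequence is denoted by $\operatorname{Var}$.

Section 2 collects the tools we quote. Section 3 describes the model, its level sets, and the algorithm. Sections 4 and 5 prove global and linear convergence. Section 6 treats prescribed entries, and section 7 concludes.

## 2. Preliminaries

Let $\mathcal M\subset\mathbb R^D$ be a closed, analytic, semialgebraic submanifold with a smooth retraction $R$ [2]. Let $h$ be the restriction of a polynomial to $\mathcal M$, and let $\Omega$ be a compact sublevel set of $h$. Denote by $\Pi_x$ the orthogonal projection onto $T_x\mathcal M$, by $g(x)$ the Riemannian gradient, and by $A(x)$ the Riemannian Hessian, extended by zero on the normal space.

For $x\in\Omega$, bounded $s\in T_x\mathcal M$, and $x^+=R_x(s)$, Taylor's formula gives
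$$x^+=x+s+O(\|s\|^2),\quad \Pi_{x^+}=\Pi_x+O(\|s\|),\quad A(x^+)=A(x)+O(\|s\|), \tag{2.1}$$
and, with $g=g(x)$ and $A=A(x)$,
$$\begin{aligned} g(x^+)&=g+As+O(\|g\|\|s\|+\|s\|^2),\\ h(x^+)&=h(x)+\langle g,s\rangle+\tfrac12\langle As,s\rangle+O(\|g\|\|s\|^2+\|s\|^3).\end{aligned} \tag{2.2}$$

A stationary point is a *Morse–Bott point* if, near it, the stationary points form a submanifold whose tangent spaces are the kernels of the Riemannian Hessian. Near such a point, $h$ is constant on that submanifold, and a stationary point $x^\circ$ nearest to $x$ satisfies
$$\|x-x^\circ\|=O(\|g(x)\|),\qquad h(x)-h(x^\circ)=O(\|g(x)\|^2). \tag{2.3}$$
A Morse–Bott point with positive semidefinite Hessian is a local minimizer.

We use the following facts from semialgebraic geometry [4, 6].

- **(S1)** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
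- **(S2)** A semialgebraic function $\phi(e)$ is $C^1$ and monotone for small $e>0$. If it is bounded, then $e\phi'(e)\to0$ as $e\to0$. If it is positive, then $\phi(e)\sim ce^a$ and $e\phi'(e)/\phi(e)\to a$ for some $c>0$ and $a\in\mathbb Q$.
- **(S3)** In a semialgebraic family of functions of one variable, each domain is a union of a uniformly bounded number of points and of intervals on which the function is $C^1$ and monotone.

The Łojasiewicz inequality [11] and compactness give, for each $h_*\in\mathbb R$, an exponent $\vartheta\in(0,1)$ such that
$$\|g(x)\|\ge (h(x)-h_*)^{\vartheta} \tag{2.4}$$
whenever $x\in\Omega$ and $h(x)-h_*$ is positive and small enough.

**Lemma 2.1** (Shvartsman [17]; see also [7]). *Let $F$ assign a nonempty affine subspace of $\mathbb R^m$ to each point of a finite metric space. Suppose that its restriction to every subset of at most $2^{m+1}$ points has a $1$-Lipschitz selection. Then $F$ has a $\Gamma$-Lipschitz selection, where $\Gamma$ depends only on $m$.*

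## 3. Doubly stochastic inverse eigenvalue problem

### 3.1. Reformulation

We recall the model of [20]. Let $\Lambda$ be block diagonal, with a block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each nonreal pair $a\pm b\sqrt{-1}$ and a scalar block for each real eigenvalue. Let $\mathcal U$ be the space of strictly upper triangular matrices that vanish wherever $\Lambda$ does not. Let $\mathcal{OB}$ be the set of $n\times n$ matrices with unit rows, and $\mathcal O(n)$ the orthogonal group. For $x=(Z,Q,U)\in\mathcal M=\mathcal{OB}\times\mathcal O(n)\times\mathcal U$, put
$$H_1=Z\odot Z-Q(\Lambda+U)Q^T,\quad H_2=(Z\odot Z)^T\mathbf 1-\mathbf 1,\quad H=(H_1,H_2),\quad h=\tfrac12\|H\|^2 .$$
If $h(x)=0$, then $Z\odot Z$ solves the DSIEP. The sublevel sets of $h$ are compact [20, Lemma 4.1], so section 2 applies. Only Proposition 3.1 and Corollary 5.2 use the particular form of $h$.

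### 3.2. Basic properties

**Proposition 3.1.** *If $h(x_*)=0$ and the matrix $C=Z\odot Z$ at $x_*$ is positive, then $x_*$ is a Morse–Bott minimizer.*

*Proof.* Let $\widetilde H$ be the orthogonal projection of $H$ onto $\mathcal Y=\{X:\mathbf 1^TX\mathbf 1=0\}\times\mathbf 1^\perp$. Note that $\mathbf 1^TH_2=0$ on $\mathcal M$. If $\widetilde H=0$ at a point near $x_*$, then $H_2=0$ and $H_1=t\mathbf 1\mathbf 1^T$ with $t$ small. Thus $1-nt$ is an eigenvalue of $\Lambda$, which forces $t=0$. So $H$ and $\widetilde H$ have the same zeros near $x_*$.

It suffices to show that $\mathrm D\widetilde H(x_*)$ maps onto $\mathcal Y$. These zeros then form a manifold with tangent spaces $\ker \mathrm D\widetilde H=\ker\mathrm DH$, and the Hessian $\mathrm DH^*\mathrm DH$ is positive definite transversally to it.

Put $T=\Lambda+U=Q^TCQ$. By Perron's theorem the eigenvalue $1$ is simple; let $p$ be its position in $\Lambda$. The vector $Q^T\mathbf 1$ is both a right and a left eigenvector of the block triangular matrix $T$. It is therefore a multiple of the coordinate vector $\mathbf e_p$. On $\mathbf e_p^\perp$, the operator norm of $T$ is at most $1-n\min C_{ij}<1$.

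Let $(X,w)\in\mathcal Y$ be orthogonal to the range of $\mathrm DH(x_*)$. Varying $Z$ produces every variation of $C$ with zero row sums. Hence $X=v\mathbf 1^T-\mathbf 1w^T$ with $v\perp\mathbf 1$, and
$$Q^TXQ=\xi\mathbf e_p^T+\mathbf e_p\eta^T,\qquad \xi_p=\eta_p=0 .$$
Varying $U$ shows that $\xi_i=0$ for $i<p$ and $\eta_i=0$ for $i>p$. In particular $\xi^T(I-T)\eta=0$. Varying $Q$ in the direction $Q(y\mathbf e_p^T-\mathbf e_py^T)$ with $y_p=0$ gives
$$\xi^T(I-T)y+y^T(I-T)\eta=0 .$$
The choices $y=\xi$ and $y=\eta$ yield $\xi=\eta=0$. Thus $(X,w)=0$. ∎

Other minimizers may be singular, so we next prove an estimate valid near any level. Fix $h_*\in\mathbb R$ and put $f=h-h_*$. For $e\in(0,\frac12)$ and $b>0$, define the rescaled graph
$$\mathcal G=\{z=(x,\zeta)\in\Omega\times\mathbb R: f(x)=e+b\zeta\}.$$
For $z\in\mathcal G$, define the affine space $F(z)$ and its direction space $F^0(z)$ by
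$$\begin{aligned}F(z)&=\{(w,\eta)\in T_x\mathcal M\times\mathbb R:\langle g(x),w\rangle=f(x)+b\eta\},\\ F^0(z)&=\{(w,\eta)\in T_x\mathcal M\times\mathbb R:\langle g(x),w\rangle=b\eta\}.\end{aligned}$$
Let $N=2^{D+2}+1$ and write $\Delta_iz=z_{i+1}-z_i$. A *chain* consists of points $z_1,\dots,z_l\in\mathcal G$ with $l\le N$, together with numbers $\tau_i\in[e^2,1]$ such that $\|\Delta_iz\|\le\tau_i$ for $i<l$.

**Lemma 3.2.** *Fix an integer $P\ge2$ and put $r_p=e^{p/P}$. There is $c>0$ such that the following holds for all small $e$ and all $b\in[e,e^{1-1/P}]$. Every chain with $\zeta_1=0$ admits $W_i\in F(z_i)$ with $\|W_1\|\le e^c$ and*
$$\Big\|\Delta_iW-\frac1P\sum_{p=1}^{2P}1_{\{\tau_i\le r_p\}}\Delta_iz\Big\|\le\frac{3\tau_i}P\qquad(i<l). \tag{3.1}$$

*Proof.* Fix $l$. Let $\psi$ be the infimum of $\min\{1,\|W_1\|\}$ subject to $W_i\in F(z_i)$ and (3.1), with $\psi=1$ if these constraints are infeasible. Let $\Psi(e)$ be the supremum of $\psi$ over $b$ and over chains with $\zeta_1=0$, or $0$ if there are none. By (S1) and (S2), it suffices to prove that $\Psi(e)\to0$.

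Otherwise we can choose $b$ and a chain, semialgebraically in $e$, with $\psi$ bounded away from zero. Let a dot denote $e\,\mathrm d/\mathrm de$, and put
$$W_i=\dot z_i+\big(0,(\dot b/b-1)\zeta_i\big).$$
Differentiating $f(x_i)=e+b\zeta_i$ shows that $W_i\in F(z_i)$. By (S2), $W_1=(\dot x_1,0)\to0$ and $|\dot b/b-1|\le1/P+o(1)$. Applying (S2) to $\tau_i$ and to the bounded vector $\Delta_iz/\tau_i$ gives
$$\Delta_i\dot z=\frac{\log\tau_i}{\log e}\,\Delta_iz+o(\tau_i).$$
The coefficient of $\Delta_iz$ in (3.1) is within $1/P$ of $\log\tau_i/\log e$. So (3.1) holds for small $e$, and $\psi\to0$. This is a contradiction. ∎

Given $v\in\mathbb R^{D+1}$ and $r>0$, define the *cost* of a chain as
$$\min\Big\{1,\ \min_{Y_i\in F^0(z_i)}\Big(\sum_{i\le l}\|Y_i-v\|+r\sum_{i<l}\frac{\|\Delta_iY\|}{\tau_i}\Big)\Big\}.$$

**Lemma 3.3.** *Let $\bar z$ be an affine map with derivative $v$ on a bounded interval $I$, and let $\varrho>0$. Let $\varphi(t)$ be the supremum of the costs of chains lying within distance $\varrho$ of $\bar z(t)$, or $0$ if there are none. Then*
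$$\int_I\varphi=O\big(\varrho+r\log(1/e)\big),$$
*with a constant depending only on $\mathcal M$, $\Omega$, and $f$.*

*Proof.* We may treat each length $l$ separately. Where $\varphi(t)>0$, choose a chain of cost at least $\varphi(t)/2$, semialgebraically in $t$ and all parameters. Put $y_i=\Delta_iz/\tau_i$. By (S3), apart from finitely many points, the domain splits into a uniformly bounded number of intervals on which all $\tau_i$ and all coordinates of $z_i-\bar z$ and $y_i$ are $C^1$ and monotone. There $z_i'\in F^0(z_i)$, so
$$\frac\varphi2\le\sum_i\|(z_i-\bar z)'\|+r\sum_i\big(\|y_i'\|+|(\log\tau_i)'|\big).$$
Integrate, using $\|z_i-\bar z\|\le\varrho$, $\|y_i\|\le1$, and $|\log\tau_i|\le2\log(1/e)$. ∎

**Proposition 3.4.** *There is $\gamma_0\in(0,\frac14]$ such that the following holds for each $\gamma\in(0,\gamma_0)$ and all small $e$, with $\ell=e^{2\gamma}$ and $b=e^{1-\gamma}$.*

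*Let $z:\mathbb R\to\mathbb R^{D+1}$ be $1$-Lipschitz and constant on $(-\infty,0]$ and on $[\ell,\infty)$, and let the last coordinate of $z(0)$ be zero. Let $\mathcal T\subset[0,\ell]$ contain $0$, have gaps at least $e^2$, and satisfy $z(\mathcal T)\subset\mathcal G$. Then there are $W(t)\in F(z(t))$, $t\in\mathcal T$, for which $[W]:=2\max\|W\|+\operatorname{Var}W$ satisfies $[W]\le3\ell$ and*
$$[W]\le\tfrac35\ell+3\|z'-\tilde v\|_{L^1}+2e^{1/2+\gamma}\operatorname{Var}\tilde v \tag{3.2}$$
*for every integrable $\tilde v:\mathbb R\to\mathbb R^{D+1}$ of bounded variation.*

*Proof.* Let $P$ be a large even integer, to be fixed below. Take $c$ from Lemma 3.2 and put $\gamma_0=\frac12\min\{c,1/P\}$. Then $e^c$ and $r_1$ are $o(\ell)$.

For $1\le p\le2P+1$, let $z^{(p)}$ be the piecewise linear interpolant of $z$ on the dyadic grid with mesh in $(r_p/2,r_p]$. Its derivative $v^{(p)}$ is the average of $v=z'$ on each grid interval, and $\|z-z^{(p)}\|\le2r_p$. We shall find $W$ close to
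$$\Theta=\frac1P\sum_{p=1}^{2P}(z-z^{(p)}).$$

*Step 1: a weight.* On each interval $I$ of the $p$th grid that starts in $[0,\ell]$, let $\varphi_p$ be the function of Lemma 3.3 with
$$\bar z=z^{(p)},\qquad r=Nr_{p+1},\qquad \varrho=r+\sup_I\|z-z^{(p)}\|.$$
Reset $\varphi_p$ to $1$ within distance $r$ of the grid points. The grids are nested, so $\varrho\le\int_I\|v^{(p+1)}-v^{(p)}\|+O(r_{p+1})$. There are $O(\ell/r_p)$ such intervals. Hence
$$\int_0^\ell\varphi_p=O\big(\|v^{(p+1)}-v^{(p)}\|_{L^1}+\ell e^{1/P}\log(1/e)\big).$$
The differences $v^{(p+1)}-v^{(p)}$ are supported in $[0,2\ell]$. By orthogonality, their squared $L^2$ norms sum to at most $\|v\|_{L^2}^2\le\ell$. Their $L^1$ norms therefore sum to at most $2\sqrt P\,\ell$. Thus the weight
$$\chi=\frac{4N+4}P+\frac1P\sum_{p=1}^{2P}\varphi_p$$
satisfies $\int_0^\ell\chi=O(\ell/\sqrt P)$ for small $e$, with a constant independent of $P$.

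*Step 2: selections on small sets.* Take $0=t_1<\dots<t_l$ in $\mathcal T$ with $l\le N$. The points $z_i=z(t_i)$ and the gaps $\tau_i=t_{i+1}-t_i$ form a chain. Let $W_i$ be given by Lemma 3.2. For each $p$ we choose $V_i^p\in F^0(z_i)$ with $V_1^p=0$, and we estimate
$$E_{p,i}=\big\|1_{\{\tau_i\le r_p\}}\Delta_iz-\Delta_iV^p-\Delta_i(z-z^{(p)})\big\|.$$

For at most $2N$ values of $p$, some gap lies in $(r_{p+1},r_{p-1})$. For these we take $V^p=0$, so that $E_{p,i}\le2\tau_i$.

For any other $p$, each gap is short ($\tau_i\le r_{p+1}$) or long ($\tau_i\ge r_{p-1}$). Split the times into maximal runs joined by short gaps. A run starting at $t_a$ spans an interval $I'$ of length at most $r=Nr_{p+1}$.

Suppose that $I'$ contains no grid point and that the run, as a chain, has cost less than $1$ for the velocity $v^{(p)}|_{I'}$. Then take minimizing vectors $Y_i$ and put $V_i^p=(t_i-t_a)Y_i$. On a short gap, $E_{p,i}=\|\Delta_iz^{(p)}-\Delta_iV^p\|$ is at most $\tau_i$ times the cost, and the cost is at most $\varphi_p(t)$ for every $t\in I'$. In the remaining cases $\varphi_p=1$ on $I'$, and we put $V_i^p=0$ on the run. In all cases,
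$$E_{p,i}\le\int_{t_i}^{t_{i+1}}\varphi_p\quad\text{on short gaps.}$$
Also $\|V_i^p\|\le2r\le r_p$ for small $e$. On long gaps, therefore, $E_{p,i}\le6r_p\le\tau_i/(2P)$.

Put $\xi_i=W_i-P^{-1}\sum_pV_i^p-\Theta(t_i)$. Combining these bounds with (3.1) gives
$$\xi_i\in F(z_i)-\Theta(t_i),\qquad\|\xi_1\|\le e^c,\qquad\|\Delta_i\xi\|\le\int_{t_i}^{t_{i+1}}\chi .$$

*Step 3: a global selection.* Give $\mathcal T$ the metric $|\int_t^{t'}\chi|$ and assign to $t$ the space $F(z(t))-\Theta(t)$. Adjoin one point at distance $e^c+\int_0^t\chi$ from each $t$, and assign to it the space $\{0\}$. Since $0$ can be added to any subset, Step 2 verifies the hypothesis of Lemma 2.1. We obtain a $\Gamma$-Lipschitz selection $\xi$. For $W=\Theta+\xi$,
$$[W]\le\frac1P\sum_{p=1}^{2P}\int_0^\ell\|v-v^{(p)}\|+8r_1+2\Gamma e^c+3\Gamma\int_0^\ell\chi .$$
Fix $P$ so large that the last three terms total at most $\ell/10$ for small $e$. Each integral in the sum is at most $\sqrt\ell\,\|v\|_{L^2}\le\ell$. This gives $[W]\le3\ell$.

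For $p>P/2$ we may instead use
$$\|v-v^{(p)}\|_{L^1}\le2\|v-\tilde v\|_{L^1}+r_p\operatorname{Var}\tilde v,\qquad r_p\le e^{1/2+\gamma}.$$
This gives (3.2). ∎

### 3.3. The Riemannian Fletcher–Reeves method

Write $g_k=g(x_k)$, $A_k=A(x_k)$, and $\Pi_k=\Pi_{x_k}$. The following is Algorithm 3.1 of [20].

**Algorithm 3.5.**

**Step 0.** Choose $x_0\in\mathcal M$, $\alpha\ge1$, $\rho,\delta_1\in(0,1)$, and $\delta_2>0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Put $d_0=-g_0$ if $k=0$. Otherwise put
$$d_k=-\Big(1+\frac{\langle g_k,\Pi_kd_{k-1}\rangle}{\|g_{k-1}\|^2}\Big)g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\Pi_kd_{k-1}.$$

**Step 3.** Let $\alpha_k$ be the largest of $\alpha,\alpha\rho,\alpha\rho^2,\dots$ for which $s_k=\alpha_kd_k$ satisfies
$$h(R_{x_k}(s_k))-h(x_k)\le\delta_1\langle g_k,s_k\rangle-\delta_2\|s_k\|^2 .$$

**Step 4.** Put $x_{k+1}=R_{x_k}(s_k)$, increase $k$ by one, and return to Step 1.

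We stop at any stationary point, since the recursion cannot be continued from one. From now on the run is infinite. Let $\Omega=\{h\le h(x_0)\}$, $h_*=\lim h(x_k)$, and $e_k=h(x_k)-h_*>0$. Put
$$u_k=\frac{d_k}{\|g_k\|^2},\qquad a_k=\|s_k\|\|u_k\|=\alpha_k\|g_k\|^2\|u_k\|^2,\qquad q_k=\frac{\langle A_ku_k,u_k\rangle}{\|u_k\|^2},$$
$$\sigma_k=1+\langle g_{k+1},u_k\rangle,\qquad m_k=\frac{\sigma_k}{\|g_{k+1}\|^2},\qquad\omega_k=1-\frac{\sigma_k}2 .$$
Step 2 becomes
$$u_{k+1}=\Pi_{k+1}u_k-m_kg_{k+1},\qquad\langle g_k,u_k\rangle=-1,\qquad\sigma_k=\langle g_{k+1}-g_k,u_k\rangle. \tag{3.3}$$
Expanding squares, and using $\langle u_{k+1},u_{k+1}-u_k\rangle=m_k$, we get
$$\|u_{k+1}\|^2=\|\Pi_{k+1}u_k\|^2+2\omega_km_k\le\|u_k\|^2+\|g_{k+1}\|^{-2}, \tag{3.4}$$
$$\|u_{k+1}\|^2-\|u_k\|^2+\|u_{k+1}-u_k\|^2=2m_k. \tag{3.5}$$
The inequality in (3.4) is the one used in [20, 21]. Step 3 gives
$$e_k-e_{k+1}\ge\delta_1\frac{a_k}{\|u_k\|^2}+\delta_2\|s_k\|^2, \tag{3.6}$$
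so $s_k\to0$. Finally, $\|(I-\Pi_{i+1})u_i\|=O(a_i)$. Summation by parts in (3.3) therefore gives, for arbitrary $w_i\in\mathbb R^D$,
$$\sum_{i=k}^{j-1}m_i\langle w_{i+1},g_{i+1}\rangle=\langle w_k,u_k\rangle-\langle w_j,u_j\rangle+\sum_{i=k}^{j-1}\Big(\langle w_{i+1}-w_i,u_i\rangle+O(a_i\|w_{i+1}\|)\Big). \tag{3.7}$$

## 4. Global convergence

By (3.6), the iterates have finite length if $\|u_k\|=O(e_k^{-\kappa})$ for some $\kappa<1$. We prove such a bound under the following assumption.

**Assumption 4.1.** Every stationary accumulation point of $\{x_k\}$ is a local minimizer of $h$ or a Morse–Bott point.

The next three lemmas do not use this assumption.

**Lemma 4.2.** *We have $\sigma_k=O(a_k)$, and $a_k\ge\nu$ for some $\nu>0$. Along any sequence of indices on which $g_k\to0$,*
$$\sigma_k=a_k(q_k+o(1)),\qquad a_k\omega_k=(1+o(1))\|u_k\|^2(e_k-e_{k+1}). \tag{4.1}$$
*If also $\liminf q_k\ge0$ along these indices, then $a_k$ is bounded along them and*
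$$2\rho(1-\delta_1)-o(1)\le a_k(q_k+2\delta_2)\le2(1-\delta_1)+o(1). \tag{4.2}$$
*The left inequality is asserted only when $\alpha_k<\alpha$, which holds once $\|g_k\|\|u_k\|$ is large.*

*Proof.* The statements about $\sigma_k$ follow from (2.2) and (3.3). By (2.2), a trial step of length $t$ is accepted exactly when
$$t\|u_k\|\big(q_k+2\delta_2+O(\|g_k\|+t)\big)\le2(1-\delta_1).$$
The length $\|s_k\|$ is accepted, and $\|s_k\|/\rho$ is rejected if $\alpha_k<\alpha$. If $\alpha_k=\alpha$, then $a_k\ge\alpha$ because $\|g_k\|\|u_k\|\ge1$. These facts give $a_k\ge\nu$ and (4.2).

Again by (2.2), $\|u_k\|^2(e_k-e_{k+1})=a_k\omega_k+o(a_k^2)$. Since $\delta_2a_k^2\le\|u_k\|^2(e_k-e_{k+1})$, the second part of (4.1) follows. ∎

Fix $\gamma\in(0,\gamma_0)$ with $4\gamma<1-\vartheta$. Consider an index $k$ for which
$$L:=\|u_k\|\ge e^{-1+\gamma/2},\qquad e:=e_k . \tag{4.3}$$
Put $\ell=e^{2\gamma}$ and $b=e^{1-\gamma}$. For $i\ge k$ define
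$$z_i=\big(x_i,(e_i-e)/b\big)\in\mathcal G,\qquad t_k=0,\qquad t_{i+1}=t_i+\|\Delta_iz\| .$$
Let $K+1$ be the first index $i>k$ with $t_i>\ell$ or $\|u_i\|<L$. It exists because $t_i\ge(e-e_i)/b\to e^\gamma>\ell$. We call $\{k,\dots,K\}$ the *window* of $k$.

Through Lemma 4.6, asymptotic notation refers to $k\to\infty$ subject to (4.3), uniformly over the window. We have
$$\ell=o(eL),\qquad bL\to\infty,\qquad Le^\vartheta\to\infty,\qquad e-e_K\le b\ell=o(e).$$
By (2.1) and (3.6),
$$\|\Delta_iz-(s_i,0)\|\le\frac{2(e_i-e_{i+1})}b,\qquad\sum_{i=k}^{K-1}\|s_i\|\le2\ell. \tag{4.4}$$

**Lemma 4.3.** *On the window, $\|u_i\|=(1+o(1))L$, and*
$$e\sum_{i=k}^{K-1}m_i\le\big(\tfrac35+o(1)\big)\ell L+o\big(L^2(e-e_K)\big). \tag{4.5}$$

*Proof.* Let $\bar L=\max_{k\le i\le K}\|u_i\|$. By (3.5), the sums $\sum_{i=k}^{j-1}m_i$ with $j\le K$ are nonnegative. Let $S$ be the largest of them.

Let $z(t)$ be the polygon with $z(t_i)=z_i$ for $k\le i\le K$, extended by constants. Select times from $t_k,\dots,t_K$ greedily, starting at $0$ and keeping gaps of at least $e^2$. Apply Proposition 3.4 to the selected set.

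Let $i^*$ be the last selected index not exceeding $i$. Put $(w_i,\eta_i)=W(t_{i^*})$ and $\xi_i=\zeta_{i^*}+\eta_i$. Since $\|x_i-x_{i^*}\|\le e^2$,
$$\langle w_i,g_i\rangle=e+b\xi_i+O(\ell e^2),\qquad\max|\xi|+\operatorname{Var}\xi\le5\ell .$$
Abel summation gives $|\sum_{i=k}^{j-1}m_i\xi_{i+1}|\le5\ell S$. Moreover, $m_i=O(a_ie^{-2})$ for $i<K$ by (2.4), and $\sum_{i=k}^{K-1}a_i\le2\ell\bar L$. Hence (3.7) yields
$$(e-5b\ell)S\le\bar L\big([W]+O(\ell^2)\big). \tag{4.6}$$
As $[W]\le3\ell$, we get $S\le4\ell\bar L/e$. Now (3.5) gives $\bar L^2\le L^2+8\ell\bar L/e$. Thus $\bar L=(1+o(1))L$.

Because $a_i\ge\nu$, we have $K-k=O(\ell L)$. By (3.5) and the Cauchy–Schwarz inequality,
$$\sum_{i=k}^{K-1}\|u_{i+1}-u_i\|\le\sqrt{2S(K-k)}=O(\ell L/\sqrt e).$$
Let $\tilde v=(u_i/\|u_i\|,0)$ on $[t_i,t_{i+1})$ for $k\le i<K$, and $\tilde v=0$ elsewhere. Then $\operatorname{Var}\tilde v=O(1+\ell/\sqrt e)$. By (4.4), $\|z'-\tilde v\|_{L^1}\le4(e-e_K)/b$. So (3.2) gives
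$$[W]\le\big(\tfrac35+o(1)\big)\ell+12(e-e_K)/b .$$
Insert this in (4.6) and use $bL\to\infty$. ∎

Combining (4.5) directly with (3.6) would lose a factor $1/\delta_1$. The next lemma removes that loss, and it is here that the backtracking grid enters.

**Lemma 4.4.** *Let $B\subset\{k,\dots,K-1\}$ be a block of consecutive indices on which $\|g_i\|^2=O(e)$ and $\|s_i\|=o(\|g_i\|)$. Then*
$$e\sum_B\omega_im_i\le\big(\tfrac23+o(1)\big)L^2\sum_B(e_i-e_{i+1})+\Big(\sum_B\big(em_i-\tfrac23a_i\big)\Big)_+ . \tag{4.7}$$
*The estimate is uniform over blocks that satisfy the hypotheses uniformly.*

*Proof.* We first show that $q_i\|g_i\|^2$ is almost constant on $B$. Fix $i\in B$ and write $t=\|s_i\|$, $G=\|g_i\|$, $\hat u_i=u_i/\|u_i\|$, and $\epsilon=t+t^2/G^2$. By (2.2),
$$g_{i+1}=g_i+tA_i\hat u_i+O(Gt),\qquad\|g_{i+1}\|^2=G^2\Big(1+\frac{2t\langle A_i\hat u_i,g_i\rangle}{G^2}+O(\epsilon)\Big).$$
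By (3.3),
$$\frac{u_{i+1}}{\|u_i\|}=\hat u_i-\frac{tq_i}{G^2}g_i+O(\epsilon).$$
Since $|\langle\hat u_i,g_i\rangle|=1/\|u_i\|\le t/\nu$, this vector has norm $1+O(\epsilon)$. Hence
$$q_{i+1}=q_i\Big(1-\frac{2t\langle A_i\hat u_i,g_i\rangle}{G^2}\Big)+O(\epsilon).$$
The first-order terms cancel in the product, and
$$q_{i+1}\|g_{i+1}\|^2-q_i\|g_i\|^2=O(G^2t+t^2).$$
Over $B$ these errors sum to $O(e\ell+e-e_K)=o(e)$.

Put $y_i=\|g_i\|^2/e$ and $\pi_i=em_i/a_i$. The numbers $q_i$ and $y_i$ are bounded. It suffices to prove (4.7) along a subsequence of any given sequence of blocks. We may therefore assume that, for a constant $J$,
$$q_iy_i=J+o(1),\qquad\pi_iy_i=q_i+o(1)\qquad(i\in B), \tag{4.8}$$
where the second relation comes from (4.1). We claim that, for some $\bar\omega\in[0,1]$,
$$\sum_Ba_i\omega_i\big(\pi_i-\tfrac23\big)\le\bar\omega\sum_Ba_i\big(\pi_i-\tfrac23\big)+o\Big(\sum_Ba_i\Big). \tag{4.9}$$

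*Case $J\le0$.* Take $\bar\omega=1$. We have $(\omega_i-1)(\pi_i-\frac23)=-\frac12\sigma_i(\pi_i-\frac23)$, and $\sigma_i$ has the sign of $\pi_i$. So this product is nonpositive unless $0<\pi_i<\frac23$. In that event (4.8) gives $q_i^2=\pi_iJ+o(1)\le o(1)$. Lemma 4.2 then shows that $a_i$ is bounded and $\sigma_i=o(1)$. This proves (4.9).

*Case $J>0$.* Now $q_i$ and $y_i$ are bounded below by a positive constant, and $\pi_i=J/y_i^2+o(1)$. Put $\beta_i=\alpha_ieL^2$, so that $a_i=(1+o(1))\beta_iy_i$. Since $\|g_i\|\|u_i\|\to\infty$, Lemma 4.2 gives $\sigma_i=\beta_iJ+o(1)$ and
$$2\rho(1-\delta_1)-o(1)\le\beta_i(J+2\delta_2y_i)\le2(1-\delta_1)+o(1).$$
If $\beta_i>\beta_j$, then $\beta_i\ge\beta_j/\rho$, because both step lengths lie on the backtracking grid. The last display then forces $y_i\le y_j+o(1)$, and so $\pi_i\ge\pi_j-o(1)$. Therefore
$$(\omega_i-\omega_j)(\pi_i-\pi_j)\le o(1)\qquad(i,j\in B).$$
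Multiply by $a_ia_j$ and sum, as in Chebyshev's sum inequality. This gives (4.9) with $\bar\omega=\sum_B a_i\omega_i/\sum_B a_i$, which lies in $[0,1]$ by (4.1).

Finally, $a_i\pi_i=em_i$. By (4.1) and (3.6), $a_i\omega_i=(1+o(1))L^2(e_i-e_{i+1})$ and $a_i=O(L^2(e_i-e_{i+1}))$. Thus (4.9) implies (4.7). ∎

**Lemma 4.5.** *Suppose that $t_{K+1}>\ell$, and put $\varepsilon=(e-e_{K+1})/e$. Then*
$$\ell\le(1+o(1))Le\varepsilon/\delta_1,\qquad\|u_K\|^2\le L^2\big(1+(2\kappa'+o(1))\varepsilon\big), \tag{4.10}$$
*with $\kappa'=3/(5\delta_1)$. Under Assumption 4.1, the same holds with $\kappa'=2/3$.*

*Proof.* By (4.4),
$$\ell\le\sum_{i=k}^K\|s_i\|+2e\varepsilon/b. \tag{4.11}$$
With (3.6) and $bL\to\infty$, this gives the first inequality. The second, with $\kappa'=3/(5\delta_1)$, follows from (3.5) and (4.5).

Now let Assumption 4.1 hold. By (3.4), it suffices to show that
$$e\sum_{i=k}^{K-1}\omega_im_i\le\big(\tfrac23+o(1)\big)L^2e\varepsilon. \tag{4.12}$$
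The accumulation set $\mathcal A$ of $\{x_k\}$ is compact and lies in $\{h=h_*\}$. It is connected because $s_k\to0$.

The local minimizers in $\mathcal A$ form a relatively open subset, since a point near a local minimizer and on the same level is again one. This subset is also closed. Indeed, a limit of local minimizers is stationary with positive semidefinite Hessian, so it is a local minimizer by Assumption 4.1. Thus there are two cases.

*Case 1: every point of $\mathcal A$ is a local minimizer.* Then $g_i\to0$, $\liminf q_i\ge0$, and $h\ge h_*$ near $\mathcal A$. For a fixed small $t>0$ and all large $i$,
$$h_*\le h(R_{x_i}(-tg_i))\le h(x_i)-\tfrac t2\|g_i\|^2 .$$
So $\|g_i\|^2=O(e)$ on the window. Since $a_i$ is bounded, $\|s_i\|/\|g_i\|=O(1/(Le^\vartheta))=o(1)$. Lemma 4.4 therefore applies to $B=\{k,\dots,K-1\}$.

We have $\|s_K\|=O(\sqrt e)=o(\ell)$ and $\ell L=O(L^2e\varepsilon)$. So (4.11) gives $\ell L\le\sum_Ba_i+o(L^2e\varepsilon)$. By (4.5), the last term of (4.7) is $o(L^2e\varepsilon)$. This proves (4.12).

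*Case 2: no point of $\mathcal A$ is a local minimizer.* Then every stationary point in $\mathcal A$ is a Morse–Bott point. By (2.3) and compactness, $e_i=O(\|g_i\|^2)$. For $k\le i<K$ we have $\delta_2\|s_i\|^2\le e-e_K=o(e)$. Hence
$$\|s_i\|=o(\|g_i\|),\qquad e|m_i|=O(a_ie/\|g_i\|^2)=O(a_i).$$
Fix $Y$ so that $em_i\le\delta_1a_i/2$ whenever $\|g_i\|^2>Ye$. Note that $\omega_im_i\le m_i$ for every $i$.

Let $M$ be a large constant. Split $\{k,\dots,K-1\}$ into consecutive blocks with $M\sqrt e\le\sum_B\|s_i\|\le2M\sqrt e$, and a shorter remainder. The remainder contributes at most $O(L\sqrt e)=o(L^2e\varepsilon)$ to the left side of (4.12). If $\|g_i\|^2>Ye$ throughout a block, then (3.6) gives $e\omega_im_i\le\frac12\|u_i\|^2(e_i-e_{i+1})$ on it.

Every other block $B$ satisfies the hypotheses of Lemma 4.4. It remains to show that the last term of (4.7) vanishes for it. Let $i'$ and $i''$ be the first and last indices in $B$ with $\|g_i\|^2\le Ye$. Let $x^\circ$ be a stationary point nearest to $x_{i'}$. For large $k$, compactness and (2.3) show that $h(x^\circ)=h_*$, that the nonzero eigenvalues of $A^\circ=A(x^\circ)$ are bounded away from zero, and that $\|x_i-x^\circ\|=O(\sqrt e)$ for $i'\le i\le i''+1$. For these $i$,
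$$g_i=A^\circ(x_i-x^\circ)+O(e),\qquad e_i=\tfrac12\langle A^\circ(x_i-x^\circ),x_i-x^\circ\rangle+O(e^{3/2}).$$

Let $w_i$ be the orthogonal projection of $\frac12(x_i-x^\circ)$ onto the range of $A^\circ$. Then
$$\langle w_i,g_i\rangle=(1+o(1))e,\qquad\langle w_{i+1}-w_i,u_i\rangle\le\big(\tfrac12+o(1)\big)a_i .$$
For large $k$, both $\|w_{i'}\|$ and $\|w_{i''+1}\|$ are at most $\sqrt e$ times a constant independent of $M$. Apply (3.7) to the indices $i',\dots,i''$, and use $em_i\le a_i/2$ on the rest of $B$. We obtain
$$e\sum_Bm_i\le\big(\tfrac12+o(1)\big)\sum_Ba_i+c'L\sqrt e,$$
with $c'$ independent of $M$. Since $\sum_Ba_i\ge ML\sqrt e$, any $M>6c'$ makes the right side at most $\frac23\sum_Ba_i$ for large $k$. Summing over the blocks proves (4.12). ∎

**Lemma 4.6.** *We have $\|u_k\|=O(e_k^{-\kappa})$ with $\kappa=1/\delta_1$. Under Assumption 4.1, this holds with $\kappa=1-\gamma/2$.*

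*Proof.* In both cases $\kappa\ge1-\gamma/2>\vartheta$, and $\kappa$ exceeds the corresponding $\kappa'$ of Lemma 4.5. Put $\Phi_k=e_k^\kappa\|u_k\|$ and let $k$ be large. If $\Phi_k<1$, then (2.4) and (3.4) give $\Phi_{k+1}\le\sqrt2$.

If $\Phi_k\ge1$, then (4.3) holds, and $\Phi_i\le2\Phi_k$ on the window by Lemma 4.3. We claim that $\Phi_{K+1}\le\Phi_k$. This is clear if $\|u_{K+1}\|<L$. Otherwise $t_{K+1}>\ell$, and (2.4), (3.4), and (4.10) give
$$\frac{\Phi_{K+1}^2}{\Phi_k^2}\le(1-\varepsilon)^{2\kappa}\big(1+(2\kappa'+o(1))\varepsilon\big)+\frac{e^{-2\vartheta}}{L^2}.$$
By (4.3) and (4.10), the last term is $O(e^{2-2\vartheta-5\gamma/2}\varepsilon)=o(\varepsilon)$. The right side is therefore at most
$$\frac{1+2\kappa'\varepsilon}{1+2\kappa\varepsilon}+o(\varepsilon),$$
which is less than $1$ for large $k$. This proves the claim.

Starting from a large $k_0$ and applying the two alternatives repeatedly, we get $\Phi_k\le2\max\{\sqrt2,\Phi_{k_0}\}$ for all $k\ge k_0$. ∎

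We can now state the global convergence theorem.

**Theorem 4.7.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.5, with any starting point and any $\alpha\ge1$, $\rho,\delta_1\in(0,1)$, and $\delta_2>0$.*

*(a) With $p=\delta_1/(2-\delta_1)$,*
$$h(x_k)-h_*=O(k^{-p}),\qquad\min_{j\le k}\|g_j\|^2=O(k^{-p}).$$

*(b) If Assumption 4.1 holds, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point $x_*$. Moreover, for some $\varsigma>0$, the bounds in (a) hold with $p=1+2\varsigma$, and*
$$\|x_k-x_*\|+\|g_k\|=O(k^{-\varsigma}).$$

*The implied constants may depend on the run.*

*Proof.* Take $\kappa$ from Lemma 4.6. By (3.6),
$$e_k-e_{k+1}\ge\delta_1\nu/\|u_k\|^2\ge ce_k^{2\kappa}$$
for some $c>0$. Hence $e_{k+1}^{1-2\kappa}-e_k^{1-2\kappa}\ge(2\kappa-1)c$, and $e_k=O(k^{-1/(2\kappa-1)})$.

By (3.4), $\|u_i\|^2\le(i+1)/\min_{j\le i}\|g_j\|^2$. Therefore
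$$e_k\ge\sum_{i=k}^{2k}\frac{\delta_1\nu}{\|u_i\|^2}\ge\frac{\delta_1\nu}2\min_{j\le2k}\|g_j\|^2 .$$
Taking $\kappa=1/\delta_1$ proves (a).

Under Assumption 4.1 we have $\kappa<1$, and $1/(2\kappa-1)=1+2\varsigma$ with $\varsigma=(1-\kappa)/(2\kappa-1)$. By (3.6),
$$\sum_{i\ge k}\|s_i\|\le\frac1{\delta_1}\sum_{i\ge k}\|u_i\|(e_i-e_{i+1})=O\Big(\int_0^{e_k}t^{-\kappa}\,\mathrm dt\Big)=O(k^{-\varsigma}).$$
By (2.1), the sequence has finite length and $\|x_k-x_*\|=O(k^{-\varsigma})$. The limit is stationary by (a), so $\|g_k\|=O(\|x_k-x_*\|)$. ∎

## 5. Linear convergence

At a Morse–Bott minimizer, the almost conserved quantity of Lemma 4.4 obeys a more precise law. While the step length is constant, this law prevents the angle between $d_k$ and $-g_k$ from deteriorating.

**Theorem 5.1.** *Suppose that an infinite sequence generated by Algorithm 3.5 converges to a Morse–Bott local minimizer $x_*$. Let $\mu$ be the smallest positive eigenvalue of $A(x_*)$, and assume that*
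$$\delta_2<\frac{1-\rho}{2\rho}\,\mu . \tag{5.1}$$
*Then $\sup_k\|d_k\|/\|g_k\|<\infty$ and $\inf_k\alpha_k>0$. Moreover, there is $\tau\in(0,1)$ such that, for all large $k$,*
$$h(x_{k+1})-h_*\le\tau^2\big(h(x_k)-h_*\big),\qquad\|x_k-x_*\|+\|g_k\|=O(\tau^k).$$

*Proof.* The number $\mu$ exists, since otherwise $h$ would be constant near $x_*$ and the run would stop. Theorem 4.7(b) gives $\sum\|s_k\|<\infty$. By Lemma 4.2, $a_k$ is bounded, so $\|s_k\|=O(\|g_k\|)$. Below, $k$ is large.

*Step 1: $q_k\ge\mu-o(1)$.* We first show that
$$\|u_{k+1}\|\ge(1-O(\|s_k\|))\|u_k\|. \tag{5.2}$$
By (4.1), $\omega_k>0$. So (5.2) follows from (3.4) when $\sigma_k\ge0$.

Suppose that $\sigma_k<0$. By (2.2) and (2.3), $\sigma_k=a_k(q_k+O(\|g_k\|))$ and $q_k\ge-O(\|g_k\|)$. Hence $q_k=o(1)$ and $\sigma_k=O(a_k\|g_k\|)$. As $A(x_*)$ is positive semidefinite, $A_ks_k=o(\|s_k\|)$, and so $\|g_{k+1}\|=(1+o(1))\|g_k\|$. Thus
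$$\omega_km_k=O(a_k/\|g_k\|)=O(\|s_k\|\|u_k\|^2),$$
and (5.2) follows again. Since $\sum\|s_k\|<\infty$, we obtain $\|u_i\|=O(\|u_k\|)$ uniformly for $i\le k$.

Let $P(x)$ be the spectral projection of $A(x)$ for the eigenvalues below $\mu/2$. It is smooth near $x_*$, and $P(x^\circ)A(x^\circ)=0$ at nearby stationary points. So (2.3) gives $P(x)g(x)=O(\|g(x)\|^2)$. By (3.3),
$$P(x_{k+1})u_{k+1}-P(x_k)u_k=O(\|s_k\|\|u_k\|).$$
For large $j$ and $k>j$, it follows that
$$\|P(x_k)u_k\|\le\|u_j\|+O\Big(\|u_k\|\sum_{i\ge j}\|s_i\|\Big).$$
Since $\|u_k\|\ge1/\|g_k\|\to\infty$, we get $P(x_k)u_k=o(\|u_k\|)$. Hence $q_k\ge\mu-o(1)$.

*Step 2: an identity.* Put
$$r_k=\|g_k\|^2\|u_k\|^2=\frac{\|d_k\|^2}{\|g_k\|^2},\qquad J_k=q_kr_k,\qquad V_k=\langle A_kg_k,u_k\rangle .$$
By Step 1, $J_k$ and $r_k$ are comparable. Also $V_k=O(\sqrt{r_k})$ and $\alpha_k=O(1/r_k)$. By (3.4) and $\|g_{k+1}\|=O(\|g_k\|)$, we have $J_{k+1}=O(J_k)$.

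Let $r_k$ be large, so that $\|s_k\|/\|g_k\|=a_k/\sqrt{r_k}$ is small. One step on the quadratic model is
$$\tilde g=g_k+A_ks_k,\qquad\tilde\sigma=\langle A_ks_k,u_k\rangle=\alpha_kJ_k,\qquad\tilde u=u_k-\tilde\sigma\tilde g/\|\tilde g\|^2 .$$
Put $\tilde J=\|\tilde g\|^2\langle A_k\tilde u,\tilde u\rangle$ and $\tilde V=\langle A_k\tilde g,\tilde u\rangle$. Because $s_k$ is parallel to $u_k$,
$$(\|\tilde g\|^2-\|g_k\|^2)\langle A_ku_k,u_k\rangle=\tilde\sigma\langle A_ku_k,\tilde g+g_k\rangle .$$
Expanding $\tilde J$ now gives the exact identity
$$\tilde J-J_k=\tilde\sigma\Big(V_k-\langle A_ku_k,\tilde g\rangle+\tilde\sigma\frac{\langle A_k\tilde g,\tilde g\rangle}{\|\tilde g\|^2}\Big)=-\alpha_kJ_k(\tilde V-V_k). \tag{5.3}$$

By (2.2) and (3.3), $g_{k+1}=\tilde g+O(\|s_k\|\|g_k\|)$ and $\sigma_k=\tilde\sigma+O(a_k\|g_k\|)$. Hence $u_{k+1}=\tilde u+O(\|s_k\|\|u_k\|)$. Together with (2.1), this gives
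$$J_{k+1}=\tilde J+O(\|s_k\|r_k),\qquad V_{k+1}=\tilde V+O(\|s_k\|\sqrt{r_k}).$$
Using $\log(1+t)\le t$ in (5.3), we obtain
$$\log J_{k+1}-\log J_k\le-\alpha_k(V_{k+1}-V_k)+O(\|s_k\|). \tag{5.4}$$

*Step 3: a barrier.* We have $a_k(q_k+2\delta_2)=\alpha_kJ_k(1+2\delta_2/q_k)$, and (5.1) says that $\rho(1+2\delta_2/\mu)<1$. By (4.2) and Step 1, there are positive constants with $c_1>\rho^2c_2$ such that
$$c_1\le\alpha_kJ_k\le c_2$$
whenever $k$ and $J_k$ are large. Let $\beta=\alpha\rho^j$ be a small grid value. For large $k$,
$$\rho c_2<\beta J_k<c_1/\rho\quad\Longrightarrow\quad\alpha_k=\beta, \tag{5.5}$$
because both $\alpha_k\ge\beta/\rho$ and $\alpha_k\le\rho\beta$ are then impossible.

Suppose that $J_k$ is unbounded, and let $\beta\to0$ along the grid. Let $k_2$ be the first index with $\beta J_{k_2}\ge c_1/\rho$. Let $k_1<k_2$ be the last index before it with $\beta J_{k_1}\le\rho c_2$. Then $k_1\to\infty$. Since $J_{k+1}=O(J_k)$, the numbers $J_k$ are comparable to $1/\beta$ for $k_1\le k\le k_2$. In this range $\alpha_k=O(\beta)$ and $V_k=O(\beta^{-1/2})$.

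Sum (5.4) over $k_1\le k<k_2$. By (5.5), the terms containing $V$ telescope for $k>k_1$. We find
$$0<\log\frac{c_1}{\rho^2c_2}\le\log\frac{J_{k_2}}{J_{k_1}}\le O(\sqrt\beta)+O\Big(\sum_{k\ge k_1}\|s_k\|\Big)\to0,$$
a contradiction. So $r_k$ is bounded, and $\alpha_k\ge\nu/r_k$ is bounded away from zero.

Finally, (3.6) and (2.3) give $e_k-e_{k+1}\ge\delta_1\alpha_k\|g_k\|^2\ge ce_k$ for some $c\in(0,1)$. Put $\tau=\sqrt{1-c}$. The remaining bounds follow from $\delta_2\|s_k\|^2\le e_k$. ∎

**Corollary 5.2.** *Apply Algorithm 3.5 to the DSIEP with any admissible parameters. Suppose that the run is infinite and that $h$ vanishes at some accumulation point. Then $x_k=(Z_k,Q_k,U_k)$ converges to that point, and $Z_k\odot Z_k$ converges to a doubly stochastic matrix $C_*$ with the prescribed spectrum. If $C_*$ is positive and (5.1) holds, the convergence is R-linear.*

*Proof.* Here $h_*=0$, so every accumulation point is a global minimizer. Apply Theorem 4.7(b), Proposition 3.1, and Theorem 5.1. ∎

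**Remark 5.3.** The algorithm has no angle bound that is uniform over runs. Take $h=\frac12(\xi_1^2-\xi_2^2)$ on $\mathbb R^2$ and $\delta_2=2$. If $J_k>0$, then Step 3 of Algorithm 3.5 forces $\alpha_k\le a_k\le\frac12$, so $0<\sigma_k\le\frac12$. Identity (5.3) then gives $J_{k+1}\ge(1-2a_k^2)J_k>0$.

Choose $x_0$ with $h(x_0)/\|x_0\|^2$ positive and so small that $h(x_1)<0$. Then $J_0>0$, and $\|u_k\|$ increases by (3.4). Since $\|g_k\|^2\ge-2h(x_k)$, we have $\|u_k\|^2=O(k)$. Each step lowers $h$ by at least $\delta_1\nu/\|u_k\|^2$, so $h(x_k)\to-\infty$. Hence $\|d_k\|/\|g_k\|\to\infty$. By scaling, arbitrarily bad angles occur in every neighborhood of the origin.

## 6. DSIEP with prescribed entries

Suppose that the entries in an index set $\mathcal L$ are prescribed. Let $\widehat C$ hold these nonnegative values and be zero elsewhere. As in [20, section 5], assume that every row sum of $\widehat C$ is less than $1$.

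The model then replaces $Z\odot Z$ by $\widehat C+Z\odot Z$. The matrix $Z$ vanishes on $\mathcal L$, and its $i$th row has squared norm $1-(\widehat C\mathbf 1)_i$. Thus $Z$ again ranges over a product of spheres, and the cost is a polynomial with compact sublevel sets. The retraction used in [20] is smooth, and the transport is the orthogonal projection.

This is the setting of section 2, so Theorems 4.7 and 5.1 hold unchanged. In particular, if the residual tends to zero, then $\widehat C+Z_k\odot Z_k$ converges to one doubly stochastic matrix with the prescribed spectrum and entries. Proposition 3.1 is not asserted for this model.

## 7. Concluding remarks

For every choice of line-search parameters, the method of [20] converges to a single stationary point unless it accumulates at a degenerate saddle point. Under (5.1), convergence to a solution with a positive matrix is linear. Taking $\mathcal M=\mathbb R^D$ gives Theorems 4.7 and 5.1 for the Euclidean method of [21] on coercive polynomials.

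We have not shown that the residual tends to zero from every starting point. We also do not know whether Assumption 4.1 or condition (5.1) can be dropped. The analysis concerns backtracking from a fixed initial step, and it does not treat the optional initial step (3.19) of [20].
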